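# Which Metrics Can Example Weights Optimize over a Convex Model Class?

Claude

*Autonomous unpublished manuscript*

## Abstract

Example weighting is used to optimize arbitrary test metrics, but its global guarantees rely on concavity or a special closed form. We determine how many trainings a metric needs. The model class is an unknown convex set of randomized classifiers, training is at the population level, and only trainings are counted. For every known, uniformly continuous metric, the answer is governed by an *averaging number* $q_\varepsilon$, which measures how large a portion of any collection of good models can be averaged without losing more than $\varepsilon$. Every method that accesses the class by minimizing convex objectives needs at least $(q_\varepsilon-3)/2$ trainings. Weighted cross-entropy matches this with slightly larger error, up to logarithms and a factor set by the metric's modulus of continuity. We also find the worst case for the expected score of a bounded black box on $N\ge2$ examples with $c$ classes. For small $\varepsilon$, it is $\exp(\Theta(N^2\ln^2c/\varepsilon^2))$ trainings, and an explicit weighting function attains it.

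## 1. Introduction

A test metric often differs from the training loss. Zhao et al. (2019) proposed closing this gap with metric-optimized example weights (MOEW): train with a standard loss under many weightings, and keep the model that scores best. The method can be run with any metric, but its theory is narrower. Their first theorem shows that good weights exist for concave and concave-over-convex metrics. Their second compares the chosen weights with the best weights in a fixed family, which may all be poor.

This leaves three questions. For which metrics can reweighting find the best model in the class? How many trainings does it take? Could a specially designed surrogate loss do much better?

We answer these questions for convex classes of randomized classifiers.

- **A characterization.** For each uniformly continuous metric, the averaging number determines the number of trainings, up to a small change in accuracy and an overhead nearly linear in the inverse modulus of continuity (Theorem 1). Neither the size of the class nor the dimension of the data enters.
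- **Weights are as strong as any convex surrogate.** The lower bound covers all adaptively chosen convex objectives. The upper bound uses only weighted cross-entropy (Corollary 1).
- **A sharp worst case.** For the expected score of any bounded black box on $N$ examples, a weighting function with $O(N^2\ln c/\varepsilon^2)$ discrete parameters reaches the optimum to within $\varepsilon$ in expectation (Theorem 2). For $N\geq 2$ and small $\varepsilon$, the resulting number of trainings is optimal up to a constant in the exponent (Theorem 3).

As an illustration, take $G$ possibly overlapping groups. Accuracy on the worst group is concave. Accuracy on the third-worst group is not, and guessing the two groups to ignore gives $\binom G2$ subproblems. Its averaging number is nevertheless at most $\lceil\varepsilon^{-2}\rceil$, whatever $G$ is (Section 5).

These results concern optimization through a training routine. They are not sample complexity bounds. The algorithm behind the characterization assumes that the metric is known, and we do not bound its computation between trainings.

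## 2. Related Work

Our results touch two lines of work: optimizing complex metrics, and the query complexity of search problems.

For the first, reductions to weighted learning are known for linear-fractional metrics (Koyejo et al., 2014; Parambath et al., 2014), and for concave metrics, ratios and convex constraints on confusion matrices (Narasimhan et al., 2015, 2024; Agarwal et al., 2018). Mao et al. (2025) and Mohri and Zhong (2026) give surrogate guarantees for generalized fractional metrics over restricted classes. For black-box metrics, Jiang et al. (2020) prove convergence to stationary points, and Hiranandani et al. (2021) prove global guarantees for smooth concave functions of the confusion matrix. These are sufficient conditions for particular families, and several come with efficient algorithms and sample bounds. We know of no earlier necessary and sufficient condition, or global guarantee for every bounded black-box score.

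For the second, the closest results characterize proper learning from equivalence queries by a Helly-type number (Balcázar et al., 2002; Hanneke et al., 2021), and analyze cutting planes over nonconvex sets through centerpoints (Basu and Oertel, 2017). Theorem 1 has the same general form. Here the lower bound must hold against an optimization oracle, and the upper bound has no volume, cardinality or finite dimension to use as a potential. We use channel capacity instead.

Several ingredients are borrowed. Our hard classes are zonoid trimmed regions (Koshevoy and Mosler, 1997), and hiding a point from an oracle is classical (Bárány and Füredi, 1987). Lemma 1 is the reverse information projection inequality (Li, 1999), whose use in testing is developed by Grünwald et al. (2024). Lemma 3 uses the compensation identity of Topsøe (1967). Guessing an optimum on a sample is due to Arora et al. (1999). Quadratic "birthday" exponents occur for dense constraint problems (Aaronson et al., 2014; Manurangsi and Raghavendra, 2017), and Blanc and Valiant (2025) study arbitrary $N$-sample tests for a different purpose.

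## 3. Searching over Example Weights

We describe the setting and two algorithms. Their guarantees are in Section 4.

### 3.1 Overview

Let $\mathcal D$ be the test distribution of $(x,y)$. A *model* $h$ gives probabilities $h(b|x)$ to predictions $b\in[c]$, where $c\ge2$. Let $P_h$ be the law of $(x,y,b)$ when $b\sim h(\cdot|x)$. Write

$$
\langle g,h\rangle=\mathbb E_x\sum_b g(x,b)h(b|x),\qquad
\rho(h,h')=1-\mathbb E_x\sum_b\sqrt{h(b|x)h'(b|x)}.
$$

The squared Hellinger distance $\rho$ is at most the total variation distance between $P_h$ and $P_{h'}$.

A *metric* $M$ maps models to $[0,1]$, and larger is better. It is *$(\delta,\eta)$-stable* if $\rho(h,h')\le\eta$ implies $|M(h)-M(h')|\le\delta$. It is *uniformly continuous* if every $\delta>0$ has such an $\eta>0$.

A *batch metric of size $N$* has the form

$$
M(h)=\mathbb E\,m(U_1,\dots,U_N),\qquad U_i\overset{\text{iid}}{\sim}P_h,
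$$

where the score $m$ is any measurable function into $[0,1]$. Such a metric is $(\delta,\delta^2/2N)$-stable, because the total variation distance between $P_h^N$ and $P_{h'}^N$ is at most $\sqrt{1-(1-\rho)^{2N}}\le\sqrt{2N\rho}$.

A *weighted training* with bounded weights $w\geq0$ returns

$$
\operatorname{Train}(w)\in\arg\min_{h\in\mathcal H}\ \mathbb E_{\mathcal D}\sum_b w(x,y,b)\,\bigl(-\ln h(b|x)\bigr). \tag{1}
$$

The class $\mathcal H$ is *admissible* if it is convex, contains a model whose probabilities are bounded away from zero, and attains the minima in (1). A model is *$\varepsilon$-optimal* if it lies in $\mathcal H$ and has metric at least $\sup_{\mathcal H}M-\varepsilon$.

Objective (1) is the vector-weighted loss in Theorem 1 of Zhao et al. It can also be written with scalar weights on a shifted training distribution. Suppose that labels lie in $[c]$ and the training density $f'(x,b)$ is positive wherever the test marginal $f(x)$ is. Then give the training example $(x,b)$ the weight $\mathbb E[w(x,y,b)\mid x]\,f(x)/f'(x,b)$.

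For lower bounds we allow much more. A *convex scheme* knows $M$ and $\mathcal D$, may randomize, and learns about $\mathcal H$ only by training. In each training it submits an objective $F$ and receives some minimizer of $F$ over $\mathcal H$. The objective may be any quasi-convex function from models to $(-\infty,\infty]$ that attains its minimum on every polytope of models. This includes weighted cross-entropy, squared, hinge and expected 0–1 losses, with convex regularizers or constraints.

### 3.2 The Averaging Number

Distributions over models are always finitely supported. For such a distribution $\nu$, let $\bar\nu=\sum_a\nu(a)a$ be the average model.

**Definition.** The *averaging number* $q_\varepsilon(M)$ is the least positive integer $q$ with the following property. For every distribution $\mu$ over models, there is a distribution $\nu\le q\mu$ such that

$$
M(\bar\nu)\ \ge\ \min_{a\in\operatorname{supp}\mu}M(a)-\varepsilon .
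$$

If there is no such integer, $q_\varepsilon(M)=\infty$.

The condition $\nu\le q\mu$ says that $\nu$ is a portion of $\mu$ of mass $1/q$, rescaled. Quasi-concave metrics have $q_\varepsilon=1$. The definition does not refer to a model class or a loss.

### 3.3 Global Optimization of the Weights

Like MOEW, the first algorithm trains batches of candidates in parallel. For a target level $\theta$, it keeps the set $A$ of all models that reach $\theta$ and have not been ruled out of $\mathcal H$.

A *$\kappa$-cut* for a model $p$ is a function $r(x,b)\ge0$ with

$$
\langle r,a\rangle\le1\ \text{ for all }a\in\mathcal H,
\qquad \langle r^{-1/2},p\rangle\le1-\kappa,
$$

where $0\cdot\infty=0$. A *probe* of $p$ returns either a model $h\in\mathcal H$ with $\rho(h,p)\le\eta$, or a $\kappa$-cut. One weighted training implements a probe with $\kappa=\eta$: train with the weights $p(b|x)$, and return either the result $h$ or the ratio $p/h$ (Lemma 2).

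Candidates are chosen by an information criterion. Let $I_T(\mu)$ be the mutual information between a model $a\sim\mu$ and $T$ independent pairs $(x,b)$ drawn from $P_a$. For an integer $q\ge q_\varepsilon(M)$, set

$$
\Lambda=64q/\kappa,\qquad J=\lceil\log_2(2/\kappa)\rceil,\qquad T_j=\lceil2^j\ln\Lambda\rceil,
$$

$$
I(\mu)=\sum_{j=0}^J2^{-j}I_{T_j}(\mu),\qquad \Phi(A)=\sup_{\operatorname{supp}\mu\subseteq A}I(\mu).
$$

**Algorithm 1: Search at level $\theta$.** Start with $A=\{a:M(a)\ge\theta\}$. While $A$ is nonempty:

1. Choose $\mu$ on $A$ with $I(\mu)\ge\Phi(A)-\kappa/128$, and set $\mu_1=\mu$.
2. For $k=1,\dots,q$, let $|\mu_k|$ be the total mass of $\mu_k$. Choose a distribution $\nu_k\le q\mu_k/|\mu_k|$ with $M(\bar\nu_k)\ge\theta-\varepsilon$. Set $\lambda_k=|\mu_k|/q$ and $\mu_{k+1}=\mu_k-\lambda_k\nu_k$.
3. Probe $\bar\nu_1,\dots,\bar\nu_q$ in parallel. If a probe returns a model, output it and stop.
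4. Otherwise let $r_1,\dots,r_q$ be the cuts. Keep only those $a\in A$ with $\langle r_k,a\rangle\le1$ for every $k$.

If $A$ becomes empty, report that no model in $\mathcal H$ reaches $\theta$.

### 3.4 A Weighting Function for Black-Box Scores

For a batch metric there is an explicit alternative. Its parameter $\alpha$ is a guess of the optimal model's predictions on a validation set.

Set $s=4\varepsilon$ and $T=\lceil N\ln c/(2\varepsilon^2)\rceil$. For a model $h$ and $0\le j\le N$, define

$$
F_j^h(u_1,\dots,u_j)=\mathbb E\exp\bigl(s\,m(u_1,\dots,u_j,U_{j+1},\dots,U_N)\bigr),\qquad U_i\overset{\text{iid}}\sim P_h .
$$

**Algorithm 2: Exhaustive search over $\alpha$.** Draw independent validation examples $(x_{ti},y_{ti})\sim\mathcal D$ for $t\le T$ and $i<N$. Draw independent uniform indices $j_1,\dots,j_T\in[N]$. Let $h_1=\operatorname{Train}(1/c)$. For each $\alpha\in[c]^{T\times(N-1)}$ and $t=1,\dots,T-1$:

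1. Form the prefix $\mathbf u_t=\bigl((x_{ti},y_{ti},\alpha_{ti})\bigr)_{i<j_t}$.
2. Set $r_t(u)=F_{j_t}^{h_t}(\mathbf u_t,u)\big/F_{j_t-1}^{h_t}(\mathbf u_t)$.
3. Let $h_{t+1}=\operatorname{Train}(w_t)$, where $w_t(x,y,b)=h_t(b|x)\,r_t(x,y,b)$.

Output the trained model with the largest metric.

The algorithm uses $m$ only through expectations of black-box evaluations, which we take to be exact. Its output is the result of a single weighted training.

## 4. Theoretical Analysis

We first characterize the number of trainings for each metric, and then find its worst case. The proofs are in the appendix.

### 4.1 Optimality of Example Weighting

**Theorem 1.** *Let $M$ be uniformly continuous and let $\varepsilon>0$.*

**(a)** *Suppose a convex scheme uses at most $S$ trainings and, for every admissible class and every choice of minimizers, outputs an $\varepsilon$-optimal model with probability at least $2/3$. Then*

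$$
q_\varepsilon(M)\le2S+3 .
$$

*For the remaining parts, let $M$ be $(\delta,\eta)$-stable with $\delta,\eta\in(0,1/2]$. Let $q\ge q_\varepsilon(M)$ be an integer, and put*

$$
\Gamma=\ln c\cdot\ln(1/\eta)\cdot\ln(q/\eta)\cdot\ln(1/\delta).
$$

**(b)** *For every admissible class, Algorithm 1 with binary search over $\theta$ finds an $(\varepsilon+2\delta)$-optimal model. It uses $O(\Gamma/\eta)$ batches of at most $q$ weighted cross-entropy trainings.*

**(c)** *Let $\mathcal B$ be any nonempty set of models, not necessarily convex. Suppose a cost-sensitive learner, given any $g(x,b)\in[0,1]$, returns $h\in\mathcal B$ with $\langle g,h\rangle\ge\sup_{a\in\mathcal B}\langle g,a\rangle-\eta/4$. Then $O(qc\,\Gamma/\eta^4)$ calls to it yield an $(\varepsilon+2\delta)$-optimal model for the class $\operatorname{conv}(\mathcal B)$.*

Part (c) tolerates inexact training and applies to nonconvex model families, at the price of returning a mixture. Parts (a) and (b) together give the following.

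**Corollary 1.** *Let $M$ be uniformly continuous and $(\delta,\eta)$-stable, with $\delta,\eta\in(0,1/2]$. If some convex scheme attains accuracy $\varepsilon$ with $S$ trainings in the sense of Theorem 1(a), then weighted cross-entropy attains accuracy $\varepsilon+2\delta$ with $\tilde O((S+1)/\eta)$ trainings. The hidden factor is $\Gamma$ at $q=2S+3$.*

For batch metrics and $\delta=\varepsilon$, the overhead is $\tilde O(N/\varepsilon^2)$. Hence a family of batch metrics can be optimized at every accuracy with $\operatorname{poly}(N,\ln c,1/\varepsilon)$ trainings **if and only if** its averaging numbers are bounded by such a polynomial.

### 4.2 Black-Box Metrics

**Theorem 2.** *Let $M$ be any batch metric of size $N$, let $\mathcal H$ be admissible, and let $0<\varepsilon\le1/2$. The output $\hat h$ of Algorithm 2 satisfies*

$$
\mathbb E\,M(\hat h)\ge\sup_{\mathcal H}M-\varepsilon .
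$$

*The algorithm uses at most $Tc^{T(N-1)}=\exp(O(N^2\ln^2c/\varepsilon^2))$ weighted trainings.*

The theorem extends to any metric that a validation set can measure, even a discontinuous one.

**Corollary 2.** *Let $0<\varepsilon\le1/2$. Suppose that, for each model $h$, a fixed score $\hat M$ computed from $N$ draws of $P_h$ is within $\varepsilon$ of $M(h)$ with probability at least $2/3$. Then, for every admissible class, $\varepsilon^{-1}\exp(O(N^2\ln^2c))$ weighted trainings produce a list that contains a $3\varepsilon$-optimal model with probability at least $2/3$.*

The exponent in Theorem 2 is tight in all three parameters.

**Theorem 3.** *Let $N\ge2$, $c\ge2$ and $0<\varepsilon\le10^{-6}$. Over all distributions and all batch metrics of size $N$ with $c$ classes,*

$$
\sup_M\ \ln q_\varepsilon(M)=\Theta\!\left(\frac{N^2\ln^2c}{\varepsilon^2}\right),
$$

*with absolute implied constants. In the worst case, every convex scheme therefore needs $\exp(\Omega(N^2\ln^2c/\varepsilon^2))$ trainings.*

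This bears on the choice of embedding dimension in MOEW. For binary classification and fixed small accuracy, a grid with a bounded number of values per weight parameter needs $\Omega(N^2)$ parameters to handle every batch metric. Algorithm 2 uses $O(N^2)$, regardless of the class.

## 5. Examples

Two metrics in the experiments of Zhao et al., worst-class error and the range of group false positive rates, are convex in the model. After reversing their sign, they have averaging number one. So do nonnegative concave-over-convex ratios of confusion entries. The next result treats nonconcave cases.

**Proposition 1.** *Let $0<\varepsilon\le1/8$.*

**(a)** *Suppose $R$ convex sets cover all models, and on each of them $M$ is within $\varepsilon/2$ of a quasi-concave function. Then $q_\varepsilon(M)\le R$.*

**(b)** *Let $\phi_1,\dots,\phi_G$ be error rates on arbitrary groups, and let $1\le k<G$. If $M$ is one minus the $(k+1)$-st largest error rate, then $q_\varepsilon(M)\le\lceil\varepsilon^{-k}\rceil$.*

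**(c)** *With $\ell=\lfloor1/(4\varepsilon)\rfloor$, there are $k\ell$ groups for which the metric in (b) has $q_\varepsilon(M)\ge\frac12(\ell/4)^{k/2}$.*

If every group has probability at least $p_{\min}$, the metric in (b) is $(\delta,p_{\min}\delta^2/2)$-stable. Indeed, conditioning on a group multiplies $\rho$ by at most $1/p_{\min}$. Theorem 1 then gives accuracy $3\varepsilon$ with $\tilde O(\varepsilon^{-k-2}/p_{\min})$ trainings, independently of $G$. Part (c) shows that exponential growth in $k\ln(1/\varepsilon)$ is unavoidable for small $\varepsilon$.

## 6. Conclusions

Over convex classes, the cost of optimizing a uniformly continuous metric by retraining is determined by how well its good models can be averaged. Example weights attain that cost up to the overhead in Theorem 1, so other convex surrogates can save at most that factor. Every batch metric can be optimized in this way, and the worst-case exponent is quadratic in the batch size.

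We have not determined the optimal overhead, or when the candidates in Algorithm 1 can be computed efficiently. Our guarantees also do not cover returning a single member of a nonconvex class.

## References

- Aaronson, Impagliazzo and Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
- Agarwal, Beygelzimer, Dudík, Langford and Wallach. A reductions approach to fair classification. *ICML*, 2018.
- Alweiss, Lovett, Wu and Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- Arora, Karger and Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.
- Balcázar, Castro, Guijarro and Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 2002.
- Bárány and Füredi. Computing the volume is difficult. *Discrete & Computational Geometry*, 1987.
- Basu and Oertel. Centerpoints: A link between optimization and convex geometry. *SIAM Journal on Optimization*, 2017.
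- Blanc and Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.
- Grünwald, de Heide and Koolen. Safe testing. *JRSS B*, 2024.
- Hanneke, Livni and Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.
- Hiranandani, Mathur, Narasimhan, Milani Fard and Koyejo. Optimizing black-box metrics with iterative example weighting. *ICML*, 2021.
- Jiang, Adigun, Narasimhan, Milani Fard and Gupta. Optimizing black-box metrics with adaptive surrogates. *ICML*, 2020.
- Koshevoy and Mosler. Zonoid trimming for multivariate distributions. *Annals of Statistics*, 1997.
- Koyejo, Natarajan, Ravikumar and Dhillon. Consistent binary classification with generalized performance metrics. *NeurIPS*, 2014.
- Li. *Estimation of Mixture Models*. PhD thesis, Yale, 1999.
- Manurangsi and Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
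- Mao, Mohri and Zhong. Principled algorithms for optimizing generalized metrics in binary classification. arXiv:2512.23133, 2025.
- Mohri and Zhong. Principled algorithms for optimizing generalized metrics in multi-label learning. arXiv:2605.28767, 2026.
- Narasimhan, Ramaswamy, Saha and Agarwal. Consistent multiclass algorithms for complex performance measures. *ICML*, 2015.
- Narasimhan, Ramaswamy, Tavker, Khurana, Netrapalli and Agarwal. Consistent multiclass algorithms for complex metrics and constraints. *JMLR*, 2024.
- Parambath, Usunier and Grandvalet. Optimizing F-measures by cost-sensitive classification. *NeurIPS*, 2014.
- Topsøe. An information theoretical identity and a problem involving capacity. *Studia Sci. Math. Hungar.*, 1967.
- Zhao, Milani Fard, Narasimhan and Gupta. Metric-optimized example weights. *ICML*, 2019. arXiv:1805.10582.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

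## 7. Appendix

### 7.1 Proof of Theorem 1

**Proof of part (a).** Take a positive integer $q<q_\varepsilon(M)$. If there is none, the claim is trivial. By definition there is a distribution $\mu$ such that, with $\theta=\min_{\operatorname{supp}\mu}M$, the metric is strictly less than $\theta-\varepsilon$ on the polytope

$$
\mathcal H_0=\{\bar\nu:\nu\le q\mu\}.
$$

By compactness and uniform continuity, this persists if every model is mixed with a sufficiently small amount of the uniform model. We may therefore assume that all probabilities are bounded away from zero. Then $\mathcal H_0$ is admissible, and so is

$$
\mathcal H_a=\operatorname{conv}(\mathcal H_0\cup\{a\}),\qquad a\in\operatorname{supp}\mu .
$$

*Claim. If a convex set $C$ is disjoint from $\mathcal H_0$, then $\mu\{a:C\cap\mathcal H_a\ne\emptyset\}<1/q$.*

Suppose this set of models has mass at least $1/q$, and let $\nu\le q\mu$ be $\mu$ conditioned on it. For each $a$ in the set, choose

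$$
g_a=(1-\lambda_a)f_a+\lambda_aa\in C,\qquad f_a\in\mathcal H_0 .
$$

Here $\lambda_a>0$, because $C$ misses $\mathcal H_0$. We have

$$
\sum_a\frac{\nu(a)}{\lambda_a}g_a=\bar\nu+\sum_a\nu(a)\Bigl(\frac1{\lambda_a}-1\Bigr)f_a .
$$

Divide by $\sum_a\nu(a)/\lambda_a$. The left side becomes a point of $C$ and the right side a point of $\mathcal H_0$. This contradiction proves the claim.

For each objective $F$, fix a minimizer $h_F$ over $\mathcal H_0$. On $\mathcal H_a$, let the trainer return $h_F$ whenever it is still a minimizer. Fix the scheme's randomness and run it on $\mathcal H_0$. It submits at most $S$ objectives and outputs some $h$.

For each submitted $F$, the set $\{F<F(h_F)\}$ is convex and disjoint from $\mathcal H_0$. By the claim, the run on $\mathcal H_a$ is identical except for models $a$ of total mass at most $S/q$.

If $h\in\mathcal H_0$, it is not $\varepsilon$-optimal for any $\mathcal H_a$, since $M(h)<M(a)-\varepsilon$. Otherwise, the claim with $C=\{h\}$ shows that $h\in\mathcal H_a$ with $\mu$-probability less than $1/q$.

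Averaging over the scheme's randomness gives $2/3\le(S+1)/q$. This holds for every positive integer $q<q_\varepsilon(M)$. Hence $q_\varepsilon(M)\le\frac32(S+1)+1\le2S+3$. ∎

The upper bounds use three lemmas.

**Lemma 1.** *Let $\mathcal H$ be admissible and $h=\operatorname{Train}(w)$. Then $h>0$ almost everywhere on $\{w>0\}$, and every $a\in\mathcal H$ satisfies*

$$
\mathbb E\sum_bw(x,y,b)\frac{a(b|x)}{h(b|x)}\le\mathbb E\sum_bw(x,y,b),
$$

*where terms with $w=0$ are omitted.*

*Proof.* The minimum in (1) is finite by admissibility, which gives positivity. Comparing $h$ with $(1-\lambda)h+\lambda a$ gives

$$
\mathbb E\sum_bw\,\frac{\ln(1-\lambda+\lambda a/h)}{\lambda}\le0 .
$$

For $\lambda\le1/2$ the fraction is at least $-2$, and it tends to $a/h-1$ as $\lambda\to0$. Apply Fatou's lemma. ∎

**Lemma 2.** *One weighted training implements a probe with $\kappa=\eta$. In the setting of part (c), $\lceil8c/\eta^2\rceil$ calls implement a probe for $\mathcal H=\operatorname{conv}(\mathcal B)$ with $\kappa=\eta^2/256$.*

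*Proof.* For the first statement, let $h=\operatorname{Train}(p)$, and return $h$ if $\rho(h,p)\le\eta$. Otherwise put $r=p/h$, with $r=0$ where $p=0$. Lemma 1 gives $\langle r,a\rangle\le1$ on $\mathcal H$, and

$$
\langle r^{-1/2},p\rangle=1-\rho(h,p)<1-\eta .
$$

For the second, use online gradient ascent (Zinkevich, 2003). On a convex set of diameter $R$, with linear payoffs of norm at most $L$, it has regret at most $RL\sqrt n$ over $n$ rounds. Apply it to the functions $g(x,b)\in[0,1]$, with squared norm $\mathbb E_x\sum_bg^2$. In round $i$, give the iterate $g_i$ to the learner, receive $h_i$, and use the payoff $g\mapsto\langle g,p-h_i\rangle$. Here $R=\sqrt c$, $L=\sqrt2$ and $n=\lceil8c/\eta^2\rceil$.

If $\langle g_i,p-h_i\rangle<\eta/2$ in every round, return the average $\bar h$ of the $h_i$. The total variation distance equals $\sup_g\langle g,p-\bar h\rangle$, so

$$
\rho(\bar h,p)\le\sup_g\langle g,p-\bar h\rangle\le\eta/2+\sqrt{2c/n}\le\eta .
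$$

Otherwise take a round with $\langle g_i,p-h_i\rangle\ge\eta/2$, and put $\beta=\langle g_i,p\rangle-\eta/4$. Then $\beta\in[0,1]$ and $\langle g_i,a\rangle\le\beta$ on $\mathcal H$. Return

$$
r=1+\frac{\eta}{16}(g_i-\beta).
$$

This satisfies $\langle r,a\rangle\le1$ on $\mathcal H$. Since $(1+z)^{-1/2}\le1-z/2+z^2$ for $|z|\le1/16$,

$$
\langle r^{-1/2},p\rangle\le1-\frac{\eta^2}{128}+\frac{\eta^2}{256}=1-\frac{\eta^2}{256}.\qquad∎
$$

**Lemma 3.** *If a batch of Algorithm 1 replaces $A$ by a nonempty set $A'$, then $\Phi(A')\le\Phi(A)-\kappa/128$.*

*Proof.* Step 2 is possible by the definition of $q_\varepsilon$, applied to $\mu_k/|\mu_k|$. Each $\mu_k$ is nonnegative and has mass $(1-1/q)^{k-1}$. Therefore

$$
\mu\ge\sum_k\lambda_k\nu_k,\qquad\sum_k\lambda_k=1-(1-1/q)^q\ge\frac12 . \tag{2}
$$

Let $\mu'$ be any distribution on $A'$. Let $Q_j$ and $Q'_j$ be the laws of $T_j$ pairs $(x_i,b_i)$ when one model is first drawn from $\mu$ or from $\mu'$, respectively. We distinguish these laws with the event

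$$
E_j=\Bigl\{\prod_{i\le T_j}r_k(x_i,b_i)\ge\Lambda\ \text{ for some }k\Bigr\}.
$$

Put $u_j=Q_j(E_j)$ and $u'_j=Q'_j(E_j)$.

*The event is rare under $\mu'$.* Under any $a\in A'$, each product has expectation at most one. Markov's inequality and a union bound give

$$
u'_j\le q/\Lambda=\kappa/64 . \tag{3}
$$

*The event is more likely under $\mu$.* Define $D_k(a)=1-\langle r_k^{-1/2},a\rangle\le1$. The cut property says that $\mathbb E_{a\sim\nu_k}D_k(a)\ge\kappa$. If $D_k(a)\ge2^{-j}$, then Markov's inequality for the product of the $r_k^{-1/2}$ gives

$$
P_a^{T_j}\Bigl(\prod_ir_k(x_i,b_i)<\Lambda\Bigr)\le\Lambda^{1/2}(1-2^{-j})^{T_j}\le\Lambda^{-1/2}\le\frac12 .
$$

By (2), it follows that

$$
u_j\ge\frac12\sum_k\lambda_k\,\nu_k\{D_k\ge2^{-j}\}.
$$

Every real $D\le1$ satisfies $\sum_{j=0}^J2^{-j}\mathbf 1[D\ge2^{-j}]\ge D-2^{-J}$, and $2^{-J}\le\kappa/2$. Hence

$$
\sum_j2^{-j}u_j\ge\frac12\cdot\frac12\cdot\frac\kappa2=\frac\kappa8 . \tag{4}
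$$

*The potential drops.* Let $\mu''=(\mu+\mu')/2$ and $Q''_j=(Q_j+Q'_j)/2$. Writing mutual information as an average divergence gives the identity

$$
2I_{T_j}(\mu'')=I_{T_j}(\mu)+I_{T_j}(\mu')+\mathrm{KL}(Q_j\|Q''_j)+\mathrm{KL}(Q'_j\|Q''_j).
$$

For any two laws and any event $E$, we have $\mathrm{KL}(P\|Q)\ge(\sqrt{P(E)}-\sqrt{Q(E)})^2$. The two divergences therefore sum to at least

$$
\frac12\Bigl(\sqrt{u_j}-\sqrt{u'_j}\Bigr)^2\ge\frac{u_j}4-\frac{u'_j}2 .
$$

Multiply by $2^{-j}$, sum over $j$, and use (3) and (4):

$$
2I(\mu'')\ge I(\mu)+I(\mu')+\frac\kappa{32}-\frac\kappa{64}.
$$

The distribution $\mu''$ is supported on $A$, so $I(\mu'')\le\Phi(A)$. Also $I(\mu)\ge\Phi(A)-\kappa/128$. Thus $I(\mu')\le\Phi(A)-\kappa/128$. Take the supremum over $\mu'$. ∎

**Proof of parts (b) and (c).** The features $x_i$ are independent of the model, so $I_T(\mu)\le T\ln c$. Every nonempty $A$ therefore satisfies

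$$
0\le\Phi(A)\le2(J+1)\ln\Lambda\,\ln c .
$$

By Lemma 3, Algorithm 1 stops within $1+256(J+1)\kappa^{-1}\ln\Lambda\ln c$ batches.

A cut never removes a member of $\mathcal H$. So if $A$ becomes empty, no model in $\mathcal H$ reaches $\theta$. If the algorithm outputs $h$, then $h$ is within $\eta$ of some $\bar\nu_k$, and stability gives $M(h)\ge\theta-\varepsilon-\delta$.

Now perform binary search. Maintain an interval $[\theta_-,\theta_+]$ with $\sup_{\mathcal H}M\le\theta_+$, together with a model in $\mathcal H$ of value at least $\theta_--\varepsilon-\delta$. Start from $[0,1]$ and any trained model. After $\lceil\log_2(1/\delta)\rceil$ searches the interval has length at most $\delta$, and the stored model is $(\varepsilon+2\delta)$-optimal.

Substituting the two probes of Lemma 2 gives the stated counts. ∎

### 7.2 Proof of Theorem 2

Fix $h^*\in\mathcal H$ and write $P^*=P_{h^*}$. For the analysis, draw $\alpha_{ti}\sim h^*(\cdot|x_{ti})$ independently, and extend the recursion to $h_{T+1}$. The search includes this $\alpha$. It therefore suffices to bound the average value of $h_1,\dots,h_T$.

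Each $r_t$ lies in $[e^{-s},e^s]$. By induction and Lemma 1, all weights and all $h_t$ are positive almost everywhere. Define

$$
V_t=\mathbb E_{P^*}[-\ln h_t(b|x)]\ge0 .
$$

Lemma 1 with $w=1/c$, followed by Jensen's inequality, gives $V_1\le\ln c$.

The definition of $F_j^{h_t}$ gives $\mathbb E_{P_{h_t}}r_t=1$, so $w_t$ has total mass one. Lemma 1 with $a=h^*$ then gives

$$
\mathbb E_{P^*}\frac{h_t\,r_t}{h_{t+1}}\le1 .
$$

By Jensen's inequality,

$$
V_{t+1}\le V_t-\mathbb E_{P^*}\ln r_t . \tag{5}
$$

In particular, every $V_t$ is finite.

Condition on $h_t$. The index $j_t$ is uniform, and the prefix consists of fresh independent draws from $P^*$. Averaging over both makes the logarithms telescope. With $U_1,\dots,U_N$ drawn from $P^*$,

$$
\begin{aligned}
\mathbb E\bigl[\mathbb E_{P^*}\ln r_t\mid h_t\bigr]
&=\frac1N\sum_{j=1}^N\mathbb E\bigl[\ln F_j^{h_t}(U_{\le j})-\ln F_{j-1}^{h_t}(U_{<j})\bigr]\\
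&=\frac{sM(h^*)-\ln F_0^{h_t}}N\\
&\ge\frac{s\,(M(h^*)-M(h_t))-s^2/8}N .
\end{aligned}
$$

The last step is Hoeffding's lemma for $m\in[0,1]$. Take expectations in (5) and sum over $t$ to obtain

$$
\frac1T\sum_{t=1}^T\mathbb E\,[M(h^*)-M(h_t)]\le\frac{N\ln c}{sT}+\frac s8\le\varepsilon .
$$

Taking the supremum over $h^*$ proves the guarantee. There are $c^{T(N-1)}$ values of $\alpha$, and each needs at most $T$ trainings. ∎

**Proof of Corollary 2.** For each multiple $\theta$ of $\varepsilon$ in $[0,1]$, run Algorithm 2 at accuracy $1/12$ with the score $\mathbf 1[\hat M\ge\theta-\varepsilon]$.

One such $\theta$ is at least $\sup_{\mathcal H}M-\varepsilon$ and is reached by a model in $\mathcal H$. That model has expected score at least $2/3$. By Markov's inequality, with probability at least $2/3$ the run for this $\theta$ finds a model $h$ with expected score at least $2/3-1/4>1/3$.

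If $M(h)<\theta-2\varepsilon$, its expected score would be at most $1/3$. Hence $M(h)\ge\sup_{\mathcal H}M-3\varepsilon$. ∎

### 7.3 Proof of Theorem 3

**Upper bound.** Algorithm 2 at accuracy $\varepsilon/3$ is a convex scheme. By Markov's inequality, it is $\varepsilon$-optimal with probability at least $2/3$. Theorem 1(a) gives $\ln q_\varepsilon(M)=O(N^2\ln^2c/\varepsilon^2)$.

**Construction for the lower bound.** We build many models of nearly equal value whose mixtures are all noticeably worse, unless one model carries more than half the mass.

Let $\xi$ be the maximum of $c$ independent standard normals, and let $m_c=\mathbb E\xi$. We use the standard bounds

$$
m_c\ge1/\sqrt\pi,\qquad m_c=\Omega(\sqrt{\ln c}),\qquad\operatorname{Var}\xi\le1 .
$$

Set

$$
n=\lfloor N/2\rfloor,\qquad K=\Bigl\lfloor\Bigl(\frac{nm_c}{225\varepsilon}\Bigr)^2\Bigr\rfloor,\qquad\zeta=\frac{nm_c}{\sqrt K}.
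$$

Then $225\varepsilon\le\zeta\le225\sqrt2\,\varepsilon<1/896$.

An example consists of a uniform type $\sigma\in\{1,2\}$, a uniform index $k\in[K]$, and $c$ standard Gaussian arrays $W_1,\dots,W_c\in\mathbb R^{K\times c}$, all independent. Labels play no role.

Let $e_{k,b}$ be the standard basis of $\mathbb R^{K\times c}$, and write a dot for its inner product. For $u\in[c]^K$, define the unit vector

$$
e_u=K^{-1/2}\sum_ke_{k,u(k)} .
$$

The model $h_u$ predicts $u(k)$ on type 1 examples, and $\arg\max_b\,W_b\cdot e_u$ on type 2 examples.

On a batch with predictions $b_i$, let $W^{(j)}$ denote the arrays of example $j$, and define

$$
v=\sum_{i\le n:\ \sigma_i=1}e_{k_i,b_i},\qquad
W=\sum_{n<j\le2n:\ \sigma_j=2}W^{(j)}_{b_j},\qquad
m=\frac{1+\sin(v\cdot W/n)}2 .
$$

Let $n_1$ and $n_2$ be the numbers of terms in the two sums.

**The metric of a mixture.** For a distribution $\nu$ on $[c]^K$, write $\bar\nu=\sum_u\nu(u)h_u$. Let $\operatorname{Agr}(\nu)$ be the expected fraction of coordinates on which two independent draws from $\nu$ agree. We show that

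$$
\Bigl|M(\bar\nu)-\frac12-\frac{\omega\zeta}2\operatorname{Agr}(\nu)\Bigr|\le2\zeta^2, \tag{6}
$$

where $\omega>1/7$ does not depend on $\nu$.

Under $\bar\nu$, each example $i$ is answered by $h_{u_i}$ for an independent $u_i\sim\nu$. Condition on all the types, indices and $u_i$. For a type 2 example $j$, the selected array is $\xi_je_{u_j}+Z_j$. Here $\xi_j$ has the law of $\xi$, and $Z_j$ is an independent standard Gaussian on $e_{u_j}^\perp$.

Put $\gamma_j=v\cdot e_{u_j}/n\in[0,K^{-1/2}]$. Then $v\cdot W/n$ is the sum of

$$
Y=\sum_j\gamma_j\xi_j
$$

and an independent centered Gaussian of variance

$$
V=\frac{n_2\|v\|^2}{n^2}-\sum_j\gamma_j^2\ \ge0 .
$$

Consequently $\mathbb E\sin(v\cdot W/n)=\mathbb E[e^{-V/2}\sin Y]$.

Let $V_0=n_1n_2/n^2$. The indices $k_1,\dots,k_n$ have a collision with probability at most $n(n-1)/2K$. Without a collision, $\|v\|^2=n_1$ and $|V-V_0|\le n/K$. Hence

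$$
\mathbb E\,|e^{-V/2}-e^{-V_0/2}|\le\frac{n^2}{2K}\le\frac{\pi\zeta^2}2 .
$$

Also,

$$
\mathbb E|\sin Y-Y|\le\frac12\mathbb EY^2\le\frac{n^2(m_c^2+1)}{2K}\le\frac{(1+\pi)\zeta^2}2 .
$$

Thus $\mathbb E\sin(v\cdot W/n)$ is within $4\zeta^2$ of $\mathbb E[e^{-V_0/2}Y]$.

Given only the types, $\mathbb E\gamma_j=n_1\operatorname{Agr}(\nu)/(n\sqrt K)$, so $Y$ has mean $\zeta V_0\operatorname{Agr}(\nu)$. This proves (6) with

$$
\omega=\mathbb E[V_0e^{-V_0/2}]\ge e^{-1/2}/4>1/7 .
$$

**A large collection that cannot be averaged.** By the Chernoff bound, the fraction of words in $[c]^K$ that agree with a given word on more than $3K/4$ coordinates is at most

$$
\exp\bigl(-K\,\mathrm{kl}(3/4\,\|\,1/c)\bigr)\le c^{-K/6}.
$$

Here $\mathrm{kl}$ is the binary divergence. For $c=2$ it exceeds $0.13$, and for $c\ge3$ it is at least $\frac34\ln c-0.57$; both bounds exceed $\frac16\ln c$. Greedy selection therefore gives a set $\mathcal U$ of at least $c^{K/6}$ words with pairwise agreement at most $3/4$.

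Let $\mu$ be uniform on $\{h_u:u\in\mathcal U\}$, and let $q=\lfloor|\mathcal U|/2\rfloor$. Any $\nu\le q\mu$ has all its masses at most $1/2$, so

$$
\operatorname{Agr}(\nu)\le\frac34+\frac14\sum_u\nu(u)^2\le\frac78 .
$$

A point mass has agreement one. By (6),

$$
\min_{u\in\mathcal U}M(h_u)-M(\bar\nu)\ge\frac{\zeta}{112}-4\zeta^2\ge\frac\zeta{224}>\varepsilon .
$$

Hence $q_\varepsilon(M)>\lfloor c^{K/6}/2\rfloor$. Since $K=\Omega(N^2\ln c/\varepsilon^2)$, the lower bound follows. The statement about convex schemes follows from Theorem 1(a). ∎

### 7.4 Proof of Proposition 1

**Proof of part (a).** Given $\mu$, one of the $R$ sets has mass at least $1/R$. Let $\nu$ be $\mu$ conditioned on that set. Passing to the quasi-concave function and back loses at most $\varepsilon$. ∎

**Proof of part (b).** We use the maximal-set argument familiar from sunflower bounds (Alweiss et al., 2021). Given $\mu$, let $\theta=\min_{\operatorname{supp}\mu}M$ and

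$$
B(a)=\{g:\phi_g(a)>1-\theta\}.
$$

On the support of $\mu$, we have $|B(a)|\le k$.

Choose a largest set $S$ of groups with $\mu\{B\supseteq S\}\ge\varepsilon^{|S|}$. The empty set qualifies, and necessarily $|S|\le k$. Let $\nu$ be $\mu$ conditioned on $B\supseteq S$, so that $\nu\le\varepsilon^{-k}\mu$.

For $g\notin S$, maximality gives $\nu\{g\in B\}<\varepsilon$. Error rates are affine in the model and at most one, so $\phi_g(\bar\nu)\le1-\theta+\varepsilon$. At most $k$ groups exceed this value. Hence $M(\bar\nu)\ge\theta-\varepsilon$. ∎

**Proof of part (c).** Take disjoint groups indexed by $[k]\times[\ell]$, with labels determined by $x$. For each $u\in[\ell]^k$, take a model that always errs on the groups in $B_u=\{(i,u_i):i\le k\}$ and is correct elsewhere. Each of these models has $M=1$. Let $\mu$ be uniform on them.

Suppose $\nu\le q\mu$ and $M(\bar\nu)\ge1-\varepsilon$. Outside a set $S$ of at most $k$ groups, every error rate of $\bar\nu$ is at most $\varepsilon$. Thus

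$$
\mathbb E_\nu|B_u\setminus S|\le k\ell\varepsilon\le k/4 .
$$

Markov's inequality gives $\nu\{|B_u\cap S|>k/2\}\ge1/2$. A union bound over the subsets of $S$ shows that the same event has $\mu$-probability at most $2^k\ell^{-k/2}$. Therefore $q\ge\frac12(\ell/4)^{k/2}$. ∎
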